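# Efficiency Certificates from Auction Data: Approximating the Empirical Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical price of anarchy (EPoA) of an auction is the largest ratio of optimal to realized welfare among the valuations that explain its bids. Hoy, Nekipelov and Syrgkanis introduced it and bounded it through a revenue covering parameter. We ask how close an efficiently computable bound can come to the EPoA itself.

For position auctions we determine the answer. One linear program, which chooses a price for every slot of every logged auction, bounds the EPoA within an explicit factor $\kappa$ that depends only on the click-through rates. For every vector of click-through rates, improving on $\kappa$ is NP-hard. The same program bounds the lost welfare, $\mathrm{EPoA}-1$, within a factor $9/4$, so it remains accurate on nearly efficient markets.

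The program is never worse than the linearized revenue covering bound, and it can be better by an unbounded factor. The revenue covering parameter proves harder than the quantity it stands in for: with $n$ bidders it is NP-hard to approximate within $n^{1-\epsilon}$, even on data that imply full efficiency. The results cover no-regret learning and Bayes-Nash equilibrium. For equilibrium data with independent quality scores we give an approximation scheme.

## 1 Introduction

A platform that runs auctions would like to know how much welfare they waste. The price of anarchy [Koutsoupias and Papadimitriou, 1999] answers this for the worst market imaginable. The empirical price of anarchy of Hoy et al. [2015] answers it for the worst market that agrees with the platform's records. By definition, it is the strongest efficiency guarantee that those records support.

Hoy et al. bound this quantity by comparing revenue with the thresholds that bidders face. The comparison requires a maximization over allocations, which they report to be NP-hard when quality scores vary across queries, so they linearize it. For their first search phrase the resulting guarantee is 57% efficiency. Their calculations leave room for up to 79% had the maximization been exact. Neither figure says how much efficiency the data actually imply. A weak guarantee might reflect an inefficient market, uninformative data, or a loose method.

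In this paper we remove the third possibility, as far as a polynomial-time method can. We give bounds that are provably close to the EPoA on every data set.

### 1.1 Methods

**Certificates.** The bids confine each bidder's value to an interval. Finding the worst profile is still difficult, because raising a value increases both the optimal and the realized welfare. We separate the bidders by pricing the slots of each logged auction. Given the prices, an efficiency claim can be checked one bidder at a time.

**Rounding.** If no prices certify a claim, duality gives each bidder a probability $y_i$ of having her highest value. Independent rounding then yields a profile with large optimal welfare. It may yield almost no lost welfare, since a loss needs both a high-valued loser and a low-valued winner. We therefore also round with the damped probabilities $y_i/(1+y_i)$. Our main technical lemma shows that this preserves $4/9$ of the loss, for any number of slots.

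#### Robustness

- **Other payment rules.** The certificates use only the observed assignments and the value intervals. They apply to any position auction for which the intervals can be computed.
- **Approximate play.** Allowing regret widens the intervals, and the approximation factors hold for the correspondingly defined EPoA.
- **Side information.** Bounds on individual values, such as no overbidding, can be imposed by narrowing the intervals.

### 1.2 Contributions

- **Optimal certificates.** We approximate the EPoA within $\kappa$ (Theorem 4) and prove that this factor is optimal unless P = NP (Theorem 9). With one slot, $\kappa=e/(e-1)$. With click-through rates $(1,0.7,0.5,0.35)$, $\kappa\approx1.16$.
- **Lost welfare.** We approximate $\mathrm{EPoA}-1$ within $9/4$ (Theorem 4). If the data limit the loss to 4% of realized welfare, the certificate limits it to 9%. Beating $e/(e-1)$ here is NP-hard. We do not close the gap between these two constants.
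- **Revenue covering.** Our bound dominates the linearized one (Proposition 8), and the exact covering parameter is inapproximable (Theorem 11).
- **Equilibrium data.** The guarantees extend to Bayes-Nash data. With independent quality scores the factor improves to $1+\epsilon$ (Theorem 13).

### 1.3 Related Work

Hoy et al. [2015] build on the revenue covering framework of Hartline et al. [2014], developed further in Hartline et al. [2023]. The later version, Hoy et al. [2017], uses a linear threshold bound and averages the quality scores. It also notes that value inversion determines the EPoA when bids identify values. Nekipelov et al. [2015] derive the value intervals from which we start. Syrgkanis et al. [2017] obtain sharp welfare bounds under arbitrary information structures, using linear programs over joint states and bid profiles. We know of no earlier approximation guarantee for the EPoA. Our results are computational and do not replace the statistical analyses in these papers.

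The slot prices are the assignment duals of Shapley and Shubik [1971]. The number $1/\kappa$ is the Poisson concavity ratio of Barman et al. [2021], who show that it is the approximation threshold for concave coverage under a cardinality constraint. Lemma 6 is theirs. Lemma 10 adapts their reduction, which descends from Feige [1998] and Dudycz et al. [2020], to solutions of every size. Bai et al. [2016] study ratios of submodular functions in general.

Lost welfare is a non-monotone submodular function of the set of high-valued bidders. Lowering marginals before rounding such a function is a known idea. Rubinstein and Singla [2017] retain a $1/200$ fraction in this way, and Chekuri and Livanos [2021] retain $1/e$. Our $4/9$ uses the structure of position auctions. The approximation scheme borrows the Poisson relaxation, and the separate treatment of a few heavy bidders, from Gravin et al. [2024].

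## 2 Preliminaries

There are $n$ bidders and $m$ slots with rational click-through rates $\alpha_1\ge\dots\ge\alpha_m>0$. Put $\alpha_j=0$ for $j>m$ and $\delta_k=\alpha_k-\alpha_{k+1}$. A bidder of quality $\gamma_i$ in slot $j$ receives $\alpha_j\gamma_i$ clicks, each worth $v_i$ to her. Define

$$A(x)=\sum_{k=1}^m\delta_k\min(k,x),\qquad \psi(x)=\mathbf E\,A(\mathrm{Poi}(x)),\qquad \kappa=\max_{k\in[m]}\frac{A(k)}{\psi(k)}.$$

The function $A$ is concave, with $A(k)=\alpha_1+\dots+\alpha_k$. Since $\psi'(x)=\mathbf E\,\alpha_{\mathrm{Poi}(x)+1}$ and $\psi''(x)=-\mathbf E\,\delta_{\mathrm{Poi}(x)+1}$, the function $\psi$ is increasing and strictly concave.

### 2.1 Sponsored Search Auction: model and data

The generalized second price auction (GSP) ranks bidders by rank-score $s_ib_i$, where $s_i$ is a score and $b_i$ a bid. Ties favor the lower index, and only rank-scores of at least a reserve $r$ receive slots. A winner's price per click is the larger of $r$ and the next rank-score, divided by $s_i$. A bidder with $s_i=\gamma_i=0$ is absent.

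A *log* lists $N$ auctions with their bids, scores and qualities. We write $\mathbf E_t$ for the average over them. Let $x_i$ and $P_i$ be bidder $i$'s average clicks and payment, and put $u_i(v)=vx_i-P_i$ and $\mathrm{Rev}=\sum_iP_i$. Let $x_i(b)$ and $P_i(b)$ be the same averages had she always bid $b$.

Fix a cap $\bar v$ on values. A value $v\in[0,\bar v]$ is *consistent* for bidder $i$ if it gives her no regret:

$$u_i(v)\ge v\,x_i(b)-P_i(b)\quad\text{for all } b\ge0.$$

These are $O(nN)$ distinct linear inequalities, so the consistent values form an interval $[l_i,h_i]$ computable in polynomial time. Realized, optimal and lost welfare are

$$W(\mathbf v)=\sum_ix_iv_i,\qquad \mathrm{OPT}(\mathbf v)=\mathbf E_t\int_0^\infty A\big(|\{i:\gamma_i^tv_i>z\}|\big)\,dz,\qquad L=\mathrm{OPT}-W.$$

The integral is the welfare from sorting bidders by $\gamma_i^tv_i$. We assume that the intervals are nonempty and that $W(\mathbf l)>0$. The latter holds whenever $\mathrm{Rev}>0$.

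**Definition 1** (Empirical Price of Anarchy; Hoy et al., 2015). *The EPoA of a log is the maximum of $\mathrm{OPT}(\mathbf v)/W(\mathbf v)$ over $\mathbf v\in\prod_i[l_i,h_i]$.*

Because $\mathrm{OPT}$ is convex and $W$ is linear, the maximum is attained at a vertex of the box. Section 5 treats the Bayes-Nash version of the definition.

## 3 Price Certificates from Data

Given prices $\pi_j^t\ge0$ for each slot $j$ of each auction $t$, let

$$\Pi=\mathbf E_t\sum_j\pi_j^t,\qquad S_i(v)=\mathbf E_t\max_j\,(\alpha_j\gamma_i^tv-\pi_j^t)^+.$$

The analyst chooses these prices. They need not resemble the payments in the log.

**Definition 2** (Price Certificate). *Prices $\pi$ certify the ratio $R$ if*

$$\Pi+\sum_i\max_{v\in\{l_i,h_i\}}\big(S_i(v)-Rx_iv\big)\le0.\tag{1}$$

*Let $U$ be the least ratio that some prices certify.*

With one auxiliary variable for each maximum, finding $U$ is a linear program with $O(Nnm)$ constraints.

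**Lemma 3** (Soundness). $\mathrm{EPoA}\le U$.

*Proof.* The welfare of an assignment is the price of its slots plus the bidders' surplus at those prices. Hence $\mathrm{OPT}(\mathbf v)-RW(\mathbf v)\le\Pi+\sum_i(S_i(v_i)-Rx_iv_i)$. Each summand is convex in $v_i$, so (1) makes the right side nonpositive on the whole box. □

**Theorem 4.** *For every log:*

*(a) $U\le\kappa\cdot\mathrm{EPoA}$;*

*(b) $U-1\le\frac94(\mathrm{EPoA}-1)$;*

*(c) $U=\mathrm{EPoA}$ if the quality profile is the same in every auction.*

The proof has three parts:

1. Express $U$ as a maximum over fractional value profiles.
2. Round a fractional profile while preserving optimal welfare.
3. Round it differently while preserving lost welfare.

### 3.1 Duality and Rounding

For $\mathbf y\in[0,1]^n$, split bidder $i$ into a type with value $l_i$ and mass $1-y_i$, and a type with value $h_i$ and mass $y_i$. Her mass above level $z$ in auction $t$ is

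$$q_i^t(z)=(1-y_i)\mathbf 1\{\gamma_i^tl_i>z\}+y_i\mathbf 1\{\gamma_i^th_i>z\}.$$

Define

$$\mathrm{OPT}^+(\mathbf y)=\mathbf E_t\int_0^\infty A\Big(\sum_iq_i^t(z)\Big)dz,\qquad W^+(\mathbf y)=\sum_ix_i\big((1-y_i)l_i+y_ih_i\big),$$

and $L^+=\mathrm{OPT}^+-W^+$. At integral $\mathbf y$ these agree with $\mathrm{OPT}$, $W$ and $L$ at the corresponding vertex.

**Lemma 5** (Duality). $U=\max_{\mathbf y}\mathrm{OPT}^+(\mathbf y)/W^+(\mathbf y)$.

*Proof.* In auction $t$, consider the transportation problem of assigning the types to slots of capacity one so as to maximize welfare. Types of total mass $x$ can collect a total click-through rate of at most $A(x)$. Filling slots in decreasing order of $\gamma_i^tv$ attains this bound for the types above every level $z$ at once. So $\mathrm{OPT}^+(\mathbf y)$ is the average optimum of these problems. By linear programming duality it equals $\min_\pi G(\pi,\mathbf y)$, where

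$$G(\pi,\mathbf y)=\Pi+\sum_i\big((1-y_i)S_i(l_i)+y_iS_i(h_i)\big).$$

The left side of (1) is $\max_{\mathbf y}(G-RW^+)$. The function $G-RW^+$ is convex in $\pi$ and affine in $\mathbf y$, and prices may be restricted to a bounded box. By the minimax theorem, $R$ can be certified exactly when $\mathrm{OPT}^+(\mathbf y)\le RW^+(\mathbf y)$ for all $\mathbf y$. □

**Lemma 6** (Barman et al., 2021). *If $B$ is a sum of independent Bernoulli variables and $\mathbf EB=x$, then $A(x)/\kappa\le\psi(x)\le\mathbf EA(B)\le A(x)$.*

*Proof.* The function $\kappa\psi-A$ is nonnegative at $0,\dots,m$, concave between consecutive integers, and increasing beyond $m$. This gives the first inequality. A concave $g$ satisfies $g(j)\le g(0)+j(g(1)-g(0))$ at integers $j\ge0$, so $\mathbf Eg(\mathrm{Poi}(q))\le\mathbf Eg(\mathrm{Ber}(q))$. Replacing the summands one at a time gives the second. The third is Jensen's inequality. □

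**Lemma 7** (Damped Rounding). *Let $X=\sum_iX_i$ and $Y=\sum_jY_j$ be finite sums of mutually independent Bernoulli variables. Suppose that*

$$\Pr[X_i=1]\ge\frac1{2-p_i},\qquad\Pr[Y_j=1]\ge\frac{q_j}{1+q_j},$$

*where $p_i,q_j\in[0,1]$. Then $\mathbf E\min(X,Y)\ge\frac49\min\big(\sum_ip_i,\sum_jq_j\big)$.*

The proof is in Appendix A.

*Proof of Theorem 4.* Let $\mathbf y$ attain the maximum in Lemma 5.

(a) Independently set $v_i=h_i$ with probability $y_i$, and $v_i=l_i$ otherwise. Applying Lemma 6 at each $t$ and $z$ gives

$$\mathrm{OPT}^+(\mathbf y)\le\kappa\,\mathbf E\,\mathrm{OPT}(\mathbf v)\le\kappa\,\mathrm{EPoA}\cdot\mathbf EW(\mathbf v)=\kappa\,\mathrm{EPoA}\cdot W^+(\mathbf y).$$

(b) Let $K=K_k^t$ be the set of bidders that auction $t$ placed in slots $1,\dots,k$. The realized welfare of that auction is $\sum_k\delta_k\sum_{i\in K_k^t}\gamma_i^tv_i$. Therefore

$$L^+(\mathbf y)=\mathbf E_t\sum_k\delta_k\int_0^\infty g_k^t(\mathbf q^t(z))\,dz,\tag{2}$$

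where

$$g_k^t(\mathbf q)=\min\Big(k,\sum_iq_i\Big)-\sum_{i\in K}q_i=\min\Big(k-|K|+\sum_{i\in K}(1-q_i),\ \sum_{i\notin K}q_i\Big).$$

The same formula gives $L(\mathbf v)$ when $q_i$ is replaced by $\xi_i=\mathbf 1\{\gamma_i^tv_i>z\}$.

Now independently set $v_i=h_i$ with probability $y_i/(1+y_i)$, and $v_i=l_i$ otherwise. Fix $t,k,z$. For each bidder, either $\xi_i=q_i\in\{0,1\}$ with certainty, or $q_i=y_i$ and $\Pr[\xi_i=1]=q_i/(1+q_i)$. Apply Lemma 7 to these variables:

- $X_i=1-\xi_i$ with $p_i=1-q_i$, for each $i\in K$ with $q_i<1$;
- a further $k-|K|$ variables $X_i=1$ with $p_i=1$;
- $Y_j=\xi_j$, for each $j\notin K$.

The omitted members of $K$ can only increase the minimum, so $\mathbf Eg_k^t(\boldsymbol\xi)\ge\frac49g_k^t(\mathbf q)$. Damping also ensures $\mathbf EW(\mathbf v)\le W^+(\mathbf y)$. By (2),

$$L^+(\mathbf y)\le\tfrac94\mathbf EL(\mathbf v)\le\tfrac94(\mathrm{EPoA}-1)\,\mathbf EW(\mathbf v)\le\tfrac94(\mathrm{EPoA}-1)\,W^+(\mathbf y).$$

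(c) All auctions now share one transportation problem. Merging each bidder's types turns its optimum into a fractional matching, which is a lottery over matchings. Draw a matching. Give each matched bidder a type in proportion to her flows into her slot, and each unmatched bidder a type in proportion to her unassigned masses. The resulting $\mathbf v$ satisfies $\mathbf EW(\mathbf v)=W^+(\mathbf y)$ and $\mathbf E\,\mathrm{OPT}(\mathbf v)\ge\mathrm{OPT}^+(\mathbf y)$. Hence $U\le\mathrm{EPoA}$. □

The constant in (b) cannot be lowered below 2. Take one slot, no reserve, and all bids equal to 1. For every ordered pair $(i,j)$, hold a two-bidder auction with $\gamma_i=\gamma_j=s_j=1$ and $s_i=1+\epsilon$. Each interval is $[1/(1+\epsilon),1+\epsilon]$; call its width $\Delta$. The total loss at a vertex is at most $\Delta n^2/4$, while the fractional loss at $y_i=1/2$ is $\Delta n(n-1)/2$. Welfare varies over the box by a factor of only $(1+\epsilon)^2$.

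### 3.2 Comparison with Revenue Covering

Hoy et al. [2015] define thresholds and the revenue covering parameter by

$$T_i(x)=\int_0^x\min_{b:\,x_i(b)\ge z}\frac{P_i(b)}{x_i(b)}\,dz,\qquad\mu=\frac{\max_{\mathbf x'}\sum_iT_i(x_i')}{\mathrm{Rev}}.$$

The maximum ranges over the average allocations obtained by reassigning the slots in each auction. They prove $\mathrm{EPoA}\le\mu/(1-e^{-\mu})$.

The bound they compute is a linearization. Put $\bar x_i=\alpha_1\mathbf E_t\gamma_i^t$, $w_i=T_i(\bar x_i)/\bar x_i$ and $\mu^1=\mathrm{OPT}(\mathbf w)/\mathrm{Rev}$, discarding bidders with $\bar x_i=0$. The bound is $\mu^1/\lambda$, where the value covering parameter $\lambda>0$ satisfies

$$\mu^1u_i(v)+w_i\bar x_i\ge\lambda v\bar x_i\quad\text{for all $i$ and all consistent }v.\tag{3}$$

**Proposition 8.** *If (3) holds, then $U\le\mu^1/\lambda$.*

*Proof.* Fix $\mathbf y$. Let type $(i,v)$ have mass $y_{iv}$ and receive $c_{iv}$ average clicks in the transportation optima. Then $c_{iv}\le y_{iv}\bar x_i$ and $\sum_{i,v}w_ic_{iv}\le\mathrm{OPT}(\mathbf w)$. Multiply (3) by $c_{iv}/\bar x_i$, use $u_i(v)\ge0$, and sum:

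$$\lambda\,\mathrm{OPT}^+(\mathbf y)\le\mu^1\sum_{i,v}y_{iv}u_i(v)+\mathrm{OPT}(\mathbf w)=\mu^1W^+(\mathbf y).$$

Lemma 5 completes the proof. □

## 4 Limits of Efficient Certificates

The logs in this section come from GSP with $\mathbf s=\boldsymbol\gamma$, a fixed reserve and constant bids. Bidders not mentioned in an auction are absent from it. All our ratios are unchanged by scaling, so we use totals instead of averages. We also give auctions rational weights, which polynomially many repetitions implement.

### 4.1 The Approximation Threshold

**Theorem 9.** *Fix any click-through rates and any $\epsilon>0$.*

*(a) It is NP-hard to approximate the EPoA within $\kappa-\epsilon$.*

*(b) It is NP-hard to approximate $\mathrm{EPoA}-1$ within $e/(e-1)-\epsilon$, even when $\mathrm{EPoA}\le1+\epsilon$.*

For a subfamily $S$ of a set system, let $\mathrm{cov}(S)$ be the average over elements of $A(\text{number of sets in }S\text{ containing the element})$.

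**Lemma 10.** *Fix $k\in[m]$ and $\epsilon>0$. Given a system of nonempty sets and an integer $\nu\ge1$, it is NP-hard to distinguish:*

- *Yes: some $\nu$ sets cover every element exactly $k$ times.*
- *No: every subfamily $S$ has $\mathrm{cov}(S)\le\psi(k\tau)+\epsilon(1+\tau)$, where $\tau=|S|/\nu$.*

The proof is in Appendix B. The EPoA has no cardinality constraint, so we let realized welfare play that role by making it a tangent to $\psi$.

*Proof of Theorem 9.* We prove gaps with errors $O(\epsilon)$, with constants depending only on the click-through rates. Rescaling $\epsilon$ gives the statements.

(a) Choose $k$ attaining $\kappa$. The numbers $\psi(k)-k\psi'(k)$ and $k\psi'(k)$ are positive. Round each up by at most $\epsilon$, to rationals $\beta_0$ and $\beta_1$. Then

$$\psi(k\tau)\le\beta_0+\beta_1\tau\ \text{ for all }\tau\ge0,\qquad\beta_0+\beta_1\le\psi(k)+2\epsilon.\tag{4}$$

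Take an instance of Lemma 10 with sets $1,\dots,n$. Put $\eta=\epsilon/n$, $r=\eta$ and $\bar v\ge1$. Each set is a bidder who bids $\eta$, and an additional bidder 0 bids 1. There are three kinds of auction.

- Each element has a *contested* auction, in which the sets containing it have quality $\eta$. These auctions share a total weight $\Lambda/\eta$ equally, for a constant $\Lambda$ chosen below.
- Each set has a private auction of weight $\beta_1/(\alpha_1\nu)$, in which its quality is 1.
- Bidder 0 has a private auction of weight $\beta_0/(\alpha_1\eta)$, in which her quality is $\eta$.

A set bidder wins her private auction at price $\eta$ per click and misses the reserve in contested auctions. She could drop out, or buy contested clicks at price 1. Her interval is therefore $[\eta,1]$. Bidder 0 wins at price 1 and has interval $[1,\bar v]$.

Private auctions are efficient, and contested auctions allocate nothing. At a vertex of the box, let $S=\{i\ge1:v_i=1\}$. Then

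$$W(\mathbf v)=\beta_0v_0+\frac{\beta_1}\nu\sum_{i\ge1}v_i,\qquad\mathrm{cov}(S)\le\frac{L(\mathbf v)}\Lambda\le\mathrm{cov}(S)+\eta A(m).$$

In the Yes case take $v_0=1$ and the promised sets. Then $L\ge\Lambda A(k)$ and $W\le\beta_0+\beta_1+\beta_1\epsilon$. By (4), $\mathrm{EPoA}-1\ge\Lambda(\kappa-O(\epsilon))$.

In the No case, every vertex has $W\ge\beta_0+\beta_1\tau$ and

$$L/\Lambda\le\beta_0+\beta_1\tau+\epsilon(1+\tau+A(m)).$$

Hence $\mathrm{EPoA}-1\le\Lambda(1+O(\epsilon))$. Taking $\Lambda=1/\epsilon$ proves (a).

(b) Take the set system, $\mathrm{cov}$, $\beta_0$ and $\beta_1$ for the one-slot function $\min(1,x)$, and build the same log with the actual $m$ slots. Add $m-1$ *fillers*, who bid 1 and appear with quality $\eta$ in every contested auction.

The fillers occupy slots $1,\dots,m-1$ at price 1, so their values are at least 1. A filler in a slot with $\alpha_j<\alpha_1$ could buy more clicks at price 1, so her value is exactly 1. The other bidders' intervals are unchanged. An optimal assignment therefore leaves the fillers in place and gives slot $m$ to the best set bidder.

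The bounds on $L$ from (a) now hold with $\Lambda\alpha_m$ in place of $\Lambda$ and 1 in place of $A(m)$. The fillers add a nonnegative term to $W$, which is at most $\Lambda A(m)$ when their values are 1. With $\Lambda=\epsilon$, the two cases give

$$\mathrm{EPoA}-1\ge\epsilon\alpha_m\big(\tfrac e{e-1}-O(\epsilon)\big)\qquad\text{and}\qquad\mathrm{EPoA}-1\le\epsilon\alpha_m(1+O(\epsilon)).$$

In both cases $\mathrm{EPoA}\le1+\epsilon\alpha_m/\beta_0$. □

The reduction also limits what can be proved about a log. Suppose some sound system of polynomial-size, efficiently checkable certificates always bounded the EPoA within $\kappa-\epsilon$. It would give short proofs for the No instances, implying NP = coNP.

### 4.2 The Revenue Covering Parameter

**Theorem 11.** *From a graph with $n$ vertices and independence number $\iota$, one can construct in polynomial time a one-slot log with $n+1$ bidders such that*

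$$\mathrm{EPoA}=U=1\qquad\text{and}\qquad\iota\le\mu\le\iota+2.$$

*Consequently, for every $\epsilon>0$, approximating $\mu$ or $\mu/(1-e^{-\mu})$ within $n^{1-\epsilon}$ is NP-hard.*

*Proof.* Let the graph have edge set $E$ and degrees $d_i$. Put $N=|E|+2n$, $H=1+(n+1)N$, $\alpha_1=1$, $r=0$ and $\bar v\ge H$. Vertices $1,\dots,n$ bid 1, and bidder 0 bids $H$. The $N$ auctions are:

- for each edge $ij$, one with $\gamma_i=\gamma_j=1$;
- for each vertex $i$, a *cheap* one with $\gamma_i=1$ and $\gamma_0=1/H$;
- for each vertex $i$, an *expensive* one with $\gamma_i=1$ and $\gamma_0=(1+(d_i+2)N)/H$.

Bidder 0 wins all her auctions. Every auction raises 1, so $\mathrm{Rev}=N$. One-slot GSP is truthful, so values equal to the bids are consistent.

Consider any consistent profile. A slightly lower bid by bidder 0 loses only the cheap auctions, where she pays $H$ per click, so $v_0\ge H$. A slightly higher bid by vertex $i$ gains clicks at price 1, so $v_i\le1$. The winner of an edge auction pays 1 for all her clicks, so her value is at least 1. Every auction is therefore efficient. Thus $\mathrm{EPoA}=1$, and $U=1$ by Theorem 4(b).

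Vertex $i$ can buy $d_i+1$ clicks at price 1. To obtain more she must win all her $d_i+2$ auctions, at average price $1+N$. Hence

$$T_i(x)=x+N(x-d_i-1)^+.$$

The second term is $N$ if she is assigned all her auctions, and zero otherwise. A set of vertices can be served in this way exactly when it is independent. The first terms sum to at most $N$. Finally, $T_0$ never exceeds bidder 0's actual payment $2n\le N$. So $\iota\le\mu\le\iota+2$.

The last claim follows because $\mu\le\mu/(1-e^{-\mu})\le\mu+1$, and approximating $\iota$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [Zuckerman, 2007]. □

The same logs separate $U$ from the linearized bound. For a star, $N=3n-1$. Each leaf has $w_i>N/3$, and $N-2$ auctions contain a leaf, so $\mu^1\ge n-1$. The center has $w_i<4$ and $u_i(1)=0$, so (3) forces $\lambda<4$. Thus $\mu^1/\lambda>(n-1)/4$, while $U=1$.

## 5 Bayes-Nash Equilibrium Data

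Now the data are independent, finitely supported bid distributions, together with a finitely supported distribution of $\theta=(\mathbf s,\boldsymbol\gamma)$ that is independent of the bids. The reserve is fixed, and bidders do not see $\theta$. The *Bayesian EPoA* is the largest ratio of expected optimal to expected realized welfare. It ranges over independent value distributions on $[0,\bar v]$ and mixed equilibria that generate the bid distributions.

Call each pair $a=(i,b)$, with $b$ in bidder $i$'s support, an *agent*. The values for which $b$ is a best response form an interval $[l_a,h_a]$. It is computable in polynomial time: a dynamic program over rivals tracks how many rank above the bidder and the highest rank-score below her.

The *expanded log* treats agents as bidders and contains one auction for each $\theta$ and bid profile, weighted by its probability. As before, we assume nonempty intervals and $W(\mathbf l)>0$.

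**Lemma 12.** *The Bayesian EPoA is the maximum of $\mathrm{OPT}/W$ for the expanded log over $\prod_a[l_a,h_a]$.*

*Proof.* An equilibrium generating the data is specified by the conditional law of $v_i$ given each bid $b$. The only requirement is that this law be supported on the interval of agent $(i,b)$. Draw one value for each agent independently from these laws. Each auction contains one agent per bidder, so the two expected welfares are $\mathbf E\,\mathrm{OPT}(\mathbf v)$ and $\mathbf EW(\mathbf v)$. Their ratio is at most the maximum over the box, and point masses attain that maximum. □

With constant bids the expanded log is the original one, so Section 4 applies to Bayesian data as well. In general the expanded log has exponential size, but the algorithms need not write it down.

**Theorem 13.** *For Bayesian data, one can compute an upper bound on the EPoA that is at most:*

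*(a) $\kappa\cdot\mathrm{EPoA}$, in polynomial time;*

*(b) $(1+\epsilon)\big(1+\frac94(\mathrm{EPoA}-1)\big)$, with success probability $1-\delta$, in time polynomial in the input, $1/\epsilon$ and $\log(1/\delta)$;*

*(c) $(1+\epsilon)\,\mathrm{EPoA}$, in polynomial time for each fixed $\epsilon$, if the pairs $(s_i,\gamma_i)$ are independent across bidders and are given by their marginals.*

The proof is in Appendix C. Together with Theorem 9, part (c) shows that correlation among the bidders' scores is what prevents an approximation scheme.

## A Appendix for Price Certificates from Data

**Lemma 7 (Restatement).** *For independent Bernoulli variables with $\Pr[X_i=1]\ge1/(2-p_i)$ and $\Pr[Y_j=1]\ge q_j/(1+q_j)$, we have $\mathbf E\min(X,Y)\ge\frac49s$, where $s=\min(\sum_ip_i,\sum_jq_j)$.*

*Proof.* Assume $s>0$. Lowering success probabilities only lowers the left side. We may therefore assume that $\sum_ip_i=\sum_jq_j=s$ and that the hypotheses hold with equality.

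**Step 1: the extremal variables.** A coin with odds $w$ shows heads with probability $w/(1+w)$. Suppose two independent coins have odds with sum $\sigma$ and product $\omega$. They show no heads with probability $1/(1+\sigma+\omega)$, and two heads with probability $\omega/(1+\sigma+\omega)$. For fixed $\sigma$, the number of heads is thus stochastically increasing in $\omega$.

The variable $Y_j$ has odds $q_j$. Pushing two fractional $q_j$ apart, with their sum fixed, stochastically decreases $Y$. Write $s=c+\zeta$ with $c$ an integer and $\zeta\in(0,1]$. After finitely many such moves,

$$Y=\mathrm{Bin}(c,\tfrac12)+\mathrm{Ber}(\chi),\qquad\chi=\frac\zeta{1+\zeta}.$$

The variable $1-X_i$ has odds $1-p_i$. Take two $p_i$ on opposite sides of their overall mean, and move them together until one reaches it. This stochastically decreases $X$. If there are $a\ge s$ of these variables, finitely many moves give

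$$X=\mathrm{Bin}(a,\rho),\qquad\rho=\frac a{2a-s}.$$

**Step 2: the case $s\le1$.** Here $\mathbf E\min(X,Y)=\Pr[X\ge1]\cdot s/(1+s)$. It suffices to prove

$$\Pr[X=0]=\Big(\frac{a-s}{2a-s}\Big)^a\le\frac{5-4s}9.\tag{5}$$

For $a=1$ this is $(2s-1)^2\ge0$. The left side is at most $(2-s)^2/9$ for $a=2$, at most $(3-s)/20$ for $a=3$, and at most $1/16$ for $a\ge4$. Each bound implies (5) on $[0,1]$.

**Step 3: truncations of $X$.** Put $f(j)=\mathbf E\min(X,j)$. We claim that for all $s\in(0,a]$ and all integers $1\le j\le a$,

$$f(j)\ge\tfrac89\min(s,j).\tag{6}$$

As a function of $\rho$, the quantity $f(j)$ vanishes at zero and has derivative $a\Pr[\mathrm{Bin}(a-1,\rho)<j]$. It is therefore increasing and concave. On $(0,a]$, $\rho$ increases with $s$ while $\rho/s$ decreases. So $f(j)$ increases with $s$ while $f(j)/s$ decreases. It is enough to take $s=j$ and show $\mathbf E(j-X)^+\le j/9$.

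For $j=1$ this is (5).

For $j=2$ and $a=2,3,4$, the expectation is $0$, $11/64$ and $10/81$ respectively. For $a\ge5$, $X$ dominates $\mathrm{Bin}(5,1/2)$, so the expectation is at most $7/32$. All four numbers are below $2/9$.

For $j\ge3$, put $d=1-j/a$ and $\Delta=\mathbf EX-j$. Then

$$\Delta=\frac{ad^2}{1+d},\qquad\operatorname{Var}X=\frac{ad}{(1+d)^2}.$$

By Cauchy-Schwarz, $\mathbf E(j-X)^+\le\frac12\big(\sqrt{\operatorname{Var}X+\Delta^2}-\Delta\big)$. This is at most $j/9$ if $\operatorname{Var}X\le\frac{4j}{81}(j+9\Delta)$. Since $j+9\Delta=a(1+8d^2)/(1+d)$, the condition reads

$$81d\le4j(1+d)(1+8d^2).$$

It holds for $j\ge3$ because

$$4(1+d)(1+8d^2)-27d=(4d-1)^2(2d+1)+(32d^2-17d+3),$$

and the last quadratic has negative discriminant. This proves (6).

**Step 4: the case $s>1$.** Now $1\le c<s\le c+1\le a$. Let $B=\mathrm{Bin}(c,1/2)$. The function $f$ is concave with $f(0)=0$, so it lies above its chords:

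$$\mathbf Ef(B)\ge\tfrac12f(c),\qquad\mathbf Ef(B+1)\ge\tfrac12\big(f(1)+f(c+1)\big).$$

By (6),

$$\mathbf E\min(X,Y)\ge\tfrac49\big((1-\chi)c+\chi(1+c+\zeta)\big)=\tfrac49(c+\zeta).\qquad\square$$

## B Appendix for Limits of Efficient Certificates

We use the following form of label cover [Barman et al., 2021, Proposition 3.2]. An instance is a regular $d$-uniform hypergraph, a label set, and a map $\phi_{e,u}$ from labels to $[R]$ for each edge $e$ and vertex $u\in e$. For every $d\ge2$ and $\delta>0$ there is a constant $R$ for which it is NP-hard to distinguish:

- Yes: under some labeling of the vertices, all $d$ images agree on every edge.
- No: under every labeling, at most a $\delta$ fraction of edges have two vertices with equal images.

**Lemma 10 (Restatement).** *It is NP-hard to distinguish set systems in which $\nu$ sets cover every element exactly $k$ times from those in which every $S$ has $\mathrm{cov}(S)\le\psi(k\tau)+\epsilon(1+\tau)$, where $\tau=|S|/\nu$.*

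*Proof.* Take $d>k$, and let $\nu$ be the number of vertices. The elements are the pairs $(e,\omega)$, where $\omega$ assigns a $k$-subset of $e$ to each member of $[R]$. There is one set for each vertex $u$ and label $\ell$. It contains $(e,\omega)$ when $u\in e$ and $u\in\omega(\phi_{e,u}(\ell))$. In the Yes case, the $\nu$ sets given by the labeling cover every element exactly $k$ times.

In the No case, fix $S$ and view it as a list of labels for each vertex. Let $n_e$ be the total length of the lists on edge $e$. By regularity, $n_e$ has average $d\tau$. For a constant $M$, at most a $\tau/M$ fraction of edges have $n_e>Md$.

Call one of the remaining edges *colliding* if two of its vertices have listed labels with equal images. Choosing a uniform label from each nonempty list produces equal images on such an edge with probability at least $(Md)^{-2}$. So at most a $\delta M^2d^2$ fraction of edges collide.

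On any other edge, the listed labels with a given image $j$ belong to a single vertex. Let there be $n_j$ of them. For uniform $\omega$, the element $(e,\omega)$ is covered $\sum_jn_jB_j$ times, where the $B_j$ are independent $\mathrm{Ber}(k/d)$ variables. Replacing $n_jB_j$ by $\mathrm{Bin}(n_j,k/d)$ cannot decrease the expectation of a concave function, because that function lies above its chord on $[0,n_j]$. The edge therefore contributes at most

$$\mathbf EA\big(\mathrm{Bin}(n_e,k/d)\big)\le\psi(kn_e/d)+A(m)\,n_ek^2/d^2.$$

Here we used Le Cam's bound $np^2$ on the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$. Averaging over edges and using the concavity of $\psi$,

$$\mathrm{cov}(S)\le\psi(k\tau)+A(m)\Big(\frac{\tau k^2}d+\frac\tau M+\delta M^2d^2\Big).$$

Choose $d$ and $M$ large, and then $\delta$ small. □

## C Appendix for Bayes-Nash Equilibrium Data

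*Proof of Theorem 13.* Maximizing an explicit concave piecewise-linear function divided by a positive affine function over a polytope is a linear program, after the usual rescaling of variables by the denominator. We use this in all three parts. As before, errors of $O(\epsilon)$ suffice.

Let $\Phi(\mathbf y)$ be the expected optimal welfare when each agent $a$ independently takes value $h_a$ with probability $y_a$, and $l_a$ otherwise. By Lemma 12, $\mathrm{EPoA}=\max_{\mathbf y}\Phi(\mathbf y)/W^+(\mathbf y)$. The dynamic program of Section 5 gives the coefficients of $W^+$ exactly.

**(a)** Let $q_i^\theta(z)=\Pr[\gamma_iv_i>z\mid\theta]$, which is affine in $\mathbf y$. Given $\theta$, these events are independent across bidders. By Lemma 6,

$$\Phi(\mathbf y)\le\mathbf E_\theta\int_0^\infty A\Big(\sum_iq_i^\theta(z)\Big)dz\le\kappa\,\Phi(\mathbf y).$$

Maximize the middle expression divided by $W^+$.

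**(b)** For an auction $\omega$ of the expanded log, let $\gamma_a^\omega$ be agent $a$'s quality, which is zero if she is absent. Discard agents with $\mathbf E\gamma_a=0$, and let $n'$ agents remain. Sample auctions with density

$$\rho(\omega)=\frac1{n'}\sum_a\frac{\gamma_a^\omega}{\mathbf E\gamma_a}$$

relative to the data. To do so, choose $a=(i,b)$ uniformly, draw $\theta$ with probability proportional to $\Pr[\theta]\gamma_i$, and draw the other bids independently.

Always giving agent $a$ the top slot is feasible, so $\alpha_1v_a\mathbf E\gamma_a\le\mathrm{OPT}(\mathbf v)$. The loss in auction $\omega$ therefore satisfies

$$0\le L_\omega(\mathbf v)\le\sum_a\alpha_1\gamma_a^\omega v_a\le n'\rho(\omega)\,\mathrm{OPT}(\mathbf v).$$

Let $\hat L$ be the average of the unbiased estimates $L_\omega/\rho(\omega)$ over $O\big(n'^2\epsilon^{-2}(n'+\log(1/\delta))\big)$ samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ we have $|\hat L-L|\le\epsilon\,\mathrm{OPT}$ at all $2^{n'}$ vertices. The maximum $\ell$ of $\hat L/W$ over vertices is then within $\epsilon\,\mathrm{EPoA}$ of $\mathrm{EPoA}-1$.

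Define $\hat L^+$ by (2) on the weighted sample, and compute $\ell^+=\max_{\mathbf y}\hat L^+/W^+$. The proof of Theorem 4(b) works auction by auction and needs only that $W$ has nonnegative coefficients. Hence $\ell\le\ell^+\le\frac94\ell$. Output $(1+\ell^+)/(1-\epsilon)$.

**(c)** Now the events $\{\gamma_iv_i>z\}$ are independent without conditioning. Let $q_i(z)$ be their probabilities and put $Q(z)=\sum_iq_i(z)$. Then

$$\Phi(\mathbf y)=\int_0^\infty\mathbf EA\Big(\sum_i\mathrm{Ber}(q_i(z))\Big)dz.$$

Each $q_i(z)$ is affine in $\mathbf y$ and nonincreasing in $z$. The products of qualities and interval endpoints cut the $z$-axis into polynomially many cells, on which every $q_i$ is constant.

A *guess* consists of a possibly empty interval $Z$ of cells, a set $H$ of at most $\epsilon^{-5}$ bidders, and nonincreasing functions $\tilde q_i$ for $i\in H$ from the cells of $Z$ to multiples of $\epsilon^7$ in $[0,1]$. For fixed $\epsilon$ there are polynomially many guesses. For each guess, define

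$$F(\mathbf y)=\int_{z\notin Z}\psi(Q(z))\,dz+\int_Z\mathbf EA\Big(\sum_{i\in H}\mathrm{Ber}(\tilde q_i(z))+\mathrm{Poi}\Big(\sum_{i\notin H}q_i(z)\Big)\Big)dz.$$

Maximize $F/W^+$ subject to $q_i\ge\tilde q_i$ on $Z$ for all $i\in H$. By monotonicity of $A$ and the replacement argument of Lemma 6, $F\le\Phi$ on this feasible set. So no guess yields more than the EPoA.

Fix an optimal $\mathbf y$. Take $Z=\{z:\epsilon\le Q(z)\le\epsilon^{-2}\}$. Let $H$ contain the bidders with $q_i\ge\epsilon^3$ on the first cell of $Z$, so that $|H|\le\epsilon^{-5}$. Obtain $\tilde q_i$ by rounding $q_i$ down. We compare the integrand of $F$ with that of $\Phi$, which is at most $A(Q)$.

- If $Q<\epsilon$, then $\psi(Q)\ge\alpha_1(1-e^{-Q})\ge(1-\epsilon)A(Q)$.
- If $Q>\epsilon^{-2}$, concavity gives $A(x)\ge A(Q)(1-|x-Q|/Q)$. Hence $\psi(Q)\ge(1-Q^{-1/2})A(Q)\ge(1-\epsilon)A(Q)$.
- On $Z$, the integrand of $\Phi$ is at least $\alpha_1(1-e^{-Q})\ge\frac{\alpha_1}2\max(\epsilon,\epsilon^2Q)$. The function $A$ is $\alpha_1$-Lipschitz, so rounding costs at most $\alpha_1\epsilon^2$. The variables $\mathrm{Ber}(q)$ and $\mathrm{Poi}(q)$ have a coupling at expected distance $2(e^{-q}-1+q)\le q^2$. Replacing the bidders outside $H$ therefore costs at most $\alpha_1\epsilon^3Q$.

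Thus $F(\mathbf y)\ge(1-4\epsilon)\Phi(\mathbf y)$ for this guess.

It remains to carry out the maximizations. Each cell contributes a function $g(x)=\mathbf EA(B+\mathrm{Poi}(x))$ of an affine form $x\in[0,n]$, where $B$ has a fixed law on the nonnegative integers. This function is concave, with $|g''|\le\alpha_1$ and $g(x)\ge\frac{\alpha_1}2\min(1,x)$. Linear interpolation at spacing $\epsilon$ therefore has relative error at most $\epsilon$. Round the grid values down to rationals within relative error $\epsilon$, and take their concave envelope.

Each guess is now a linear program. The best value lies between $(1-6\epsilon)\,\mathrm{EPoA}$ and $\mathrm{EPoA}$, and dividing it by $1-6\epsilon$ gives the required upper bound. □
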